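# Exact Relaxation Thresholds for Split Feasibility Problems and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking projection method of Liu, Chang, Zuo and Li for finding a zero of a maximal monotone operator whose image under a bounded linear operator is a fixed point of a nonexpansive mapping. As in their theorem, the problem is solvable, the first space is 2-uniformly convex and 2-uniformly smooth, and the second is smooth, strictly convex and reflexive. Their relaxation parameters $\alpha_n$ are bounded away from zero. We determine how fast $\alpha_n\in(0,1]$ may tend to zero. If the split step is skipped whenever its residual is the smaller one, the method converges strongly to a solution for all admissible data if and only if $\sum\alpha_n=\infty$. If the split step and the resolvent step are taken in parallel and $\{\alpha_n\}$ is nonincreasing, the exact condition is $\sum\alpha_n/\log(n+1)=\infty$. For the unmodified method and nonincreasing $\{\alpha_n\}$, it is $\sum\alpha_n^2=\infty$. All three conditions are already necessary in Hilbert spaces.

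*Mathematics Subject Classification.* 47J25, 47H05, 47H09.

*Keywords.* Split feasibility problem; maximal monotone operator; shrinking projection method; relaxation parameter; discrete Hilbert transform.

## 1. Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. It is a standard model in image reconstruction [2]. Another basic problem is the inclusion $0\in Bx$ with $B$ maximal monotone, whose classical solver is the proximal point algorithm [3]. Takahashi, Xu and Yao [4] combined the two in the problem of finding $x$ such that

$$0\in Bx\quad\text{and}\quad Lx\in F(T),\tag{1.1}$$

where $L$ is bounded and linear and $F(T)$ is the fixed point set of a nonexpansive mapping $T$. They proved weak convergence of an iteration for (1.1) in Hilbert spaces.

Liu, Chang, Zuo and Li [5] treated (1.1) for $L:E_1\to E_2$, where $E_1$ is 2-uniformly convex and 2-uniformly smooth and $E_2$ is smooth, strictly convex and reflexive. In the notation of Section 2, their iteration is

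$$\begin{cases}z_n=J_1^{-1}\big(J_1x_n+\gamma L^*J_2(P_{F(T)}-I)Lx_n\big),\\ y_n=J_1^{-1}\big[(1-\alpha_n)J_1z_n+\alpha_nJ_1J_\lambda^Bz_n\big],\\ C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n),\ \phi(v,z_n)\le\phi(v,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1.\end{cases}\tag{1.2}$$

They proved strong convergence when (1.1) is solvable, $\gamma$ is small enough and $\inf\alpha_n>0$.

The last condition goes back to the shrinking projection theorem of Takahashi, Takeuchi and Kubota [6]. Kimura and Takahashi [7] weakened it, for fixed point problems in Banach spaces, to $\limsup\alpha_n>0$ in our convention. Related split problems, under other hypotheses on the spaces and mappings, are treated in [8, 9]. A positive lower bound on the relaxation is still assumed in recent work such as [10]. Mann's iteration, by contrast, converges weakly under the condition $\sum\alpha_n(1-\alpha_n)=\infty$ [11]. We know of no published counterpart of this condition for the shrinking projection method.

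In this paper we keep the hypotheses of [5] on the spaces and operators and find the exact condition on $\{\alpha_n\}$. It depends on how the first two lines of (1.2) are coupled.

| Form of the iteration | Sufficient condition | Also necessary for |
|---|---|---|
| (R1) split step skipped when its residual is the smaller one | $\sum\alpha_n=\infty$ | all sequences |
| (R2) $y_n$ computed from $x_n$ instead of $z_n$ | $\sum\alpha_n/\log(n+1)=\infty$ | nonincreasing sequences |
| (R3) iteration (1.2) itself | $\sum\alpha_n^2=\infty$ | nonincreasing sequences |

Sufficiency for (R3) is an easy consequence of the square summability of the increments $x_{n+1}-x_n$. Our main contributions are the first two rows, which that argument cannot reach, and the counterexamples. We also show that $\sum\alpha_n=\infty$ is the exact condition in the theorem of [6] for one nonexpansive mapping in a Hilbert space.

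Several ideas are borrowed. The basic estimates in Steps 1–3 of Theorem 3.1 follow [5, 6]. Lemma 2.4 adapts Young's subdivision estimate [12] at its critical exponent. The auxiliary points in Lemma 2.5 are constrained versions of Browder's approximants [13]. In the counterexamples we prescribe the iterates first and construct the operators afterwards, in the spirit of [14, 15].

## 2. Preliminaries

All spaces are real. Let $E$ be a smooth, strictly convex and reflexive Banach space with normalized duality mapping $J:E\to E^*$. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Then

$$\phi(v,y)=\phi(v,x)+\phi(x,y)+2\langle v-x,Jx-Jy\rangle.\tag{2.1}$$

For a nonempty closed convex set $C$, the metric projection $P_Cx$ and the generalized projection $\Pi_Cx$ minimize $\|\cdot-x\|$ and $\phi(\cdot,x)$ over $C$, respectively. The resolvent of a maximal monotone operator $B:E\to2^{E^*}$ is $J_\lambda^B=(J+\lambda B)^{-1}J$, $\lambda>0$. Its fixed point set is the closed convex set $B^{-1}(0)$. The fixed point set of a nonexpansive mapping of $E$ is also closed and convex.

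The space $E$ is 2-uniformly convex if its modulus of convexity is at least a positive multiple of $\epsilon^2$. It is 2-uniformly smooth if its modulus of smoothness is at most a multiple of $t^2$.

**Lemma 2.1** [16, 17] For $x\in E$, $v\in C$ and $p\in B^{-1}(0)$:

(1) $\phi(v,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(v,x)$;

(2) $\langle P_Cx-v,J(x-P_Cx)\rangle\ge0$;

(3) $\phi(p,J_\lambda^Bx)\le\phi(p,x)$.

**Lemma 2.2** [18] Let $E$ be 2-uniformly convex and 2-uniformly smooth. There are $K\ge1$ and $\kappa>0$ such that, for $x,y\in E$ and $\xi,\xi'\in E^*$,

$$K^{-1}\|x-y\|^2\le\phi(x,y)\le K\|x-y\|^2,\qquad K^{-1}\|x-y\|\le\|Jx-Jy\|\le K\|x-y\|,$$

$$\|\xi+\xi'\|^2\le\|\xi\|^2+2\langle J^{-1}\xi,\xi'\rangle+2\kappa^2\|\xi'\|^2.$$

Thus $\kappa$ is a smoothness constant of the dual space, which is how it is used in [5, (3.4)]. In a Hilbert space one may take $\kappa^2=1/2$.

**Lemma 2.3** (1) [19] Let $R$ be a firmly nonexpansive mapping defined on all of a Hilbert space, and let $\lambda>0$. Then $R=J_\lambda^B$ for some maximal monotone $B$.

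(2) [20, Theorem 294] The matrix with entries $1/(\pi(k-i))$ for $k\ne i$ and zero diagonal defines a skew-adjoint operator of norm at most $1$ on $\ell^2$.

The next two lemmas are the basis of our convergence theorem.

**Lemma 2.4** Let $b:E\to E^*$ be $\Lambda$-Lipschitz, let $\{s_n\}$ be bounded and nondecreasing, and suppose that $\|x_m-x_n\|^2\le s_m-s_n$ for $n<m$. If $A_n=\langle x_n-x_{n+1},b(x_n)\rangle\ge0$ for all $n$, then $\sum A_n/\log(n+1)<\infty$.

**Proof** The numbers $A(l,n)=\langle x_l-x_n,b(x_l)\rangle$ are bounded. For $l<m<n$,

$$A(l,m)+A(m,n)-A(l,n)=\langle x_m-x_n,b(x_m)-b(x_l)\rangle\le\Lambda(s_n-s_l).$$

Bisection and induction on $i$ therefore give

$$\sum_{k=l}^{n-1}A_k\le A(l,n)+i\Lambda(s_n-s_l)\qquad(0<n-l\le2^i).$$

Let $N_j=2^{2^j}$ and take $l=N_j$, $n=N_{j+1}$, $i=2^{j+1}$. We obtain

$$\sum_{N_j\le k<N_{j+1}}\frac{A_k}{\log_2k}\le2^{-j}\sup|A(\cdot,\cdot)|+2\Lambda(s_{N_{j+1}}-s_{N_j}),$$

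and the right side is summable in $j$. ∎

The logarithm disappears when all the half-spaces come from $b$.

**Lemma 2.5** Let $E$ be as in Lemma 2.2, let $x_0\in E$, let $C_1\subseteq E$ be closed and convex, and let $b:C_1\to E^*$ be $\Lambda$-Lipschitz with $\Lambda>0$. Suppose that $a_n>0$,

$$x_n=\Pi_{C_n}x_0,\qquad C_{n+1}=\{v\in C_n:\langle x_n-v,b(x_n)\rangle\ge a_n\},$$

and $\bigcap C_n\ne\emptyset$. Then $\sum a_n<\infty$.

**Proof** Put $h=K\phi(\cdot,x_0)$, $s_n=h(x_n)$ and $\Delta_n=s_{n+1}-s_n\ge0$. Then $W=\sum\Delta_n<\infty$. By (2.1) and Lemmas 2.1 and 2.2,

$$h(v)-h(w)-\langle v-w,h'(w)\rangle\ge\|v-w\|^2,\qquad h(v)-s_n\ge\|v-x_n\|^2\quad(v\in C_n).\tag{2.2}$$

Let $0<\theta\le1/(2\Lambda)$. The mapping $u\mapsto\arg\min_{C_n}(h+\theta\langle\cdot,b(u)\rangle)$ is a contraction of $C_n$ with constant $\theta\Lambda/2$. Hence there is a unique $w=w_n(\theta)\in C_n$ with

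$$\langle v-w,h'(w)+\theta b(w)\rangle\ge0\qquad(v\in C_n).\tag{2.3}$$

By (2.2), it satisfies

$$\theta\langle w-v,b(w)\rangle\le h(v)-h(w)-\|v-w\|^2\qquad(v\in C_n).\tag{2.4}$$

Taking $v=x_n$ gives $2\|w-x_n\|\le\theta(\|b(x_n)\|+\Lambda\|w-x_n\|)$, so $w_n(\theta)\to x_n$ as $\theta\to0$.

Call $n$ *$\theta$-marked* if $w_n(\theta)\notin C_{n+1}$. Since $x_n\notin C_{n+1}$, each $n$ is $\theta$-marked for all small $\theta$. If $n$ is not $\theta$-marked, then $w_{n+1}(\theta)=w_n(\theta)$ by uniqueness.

Let $n$ be $\theta$-marked and put $w=w_{n+1}(\theta)$. Then $\langle x_n-w,b(x_n)\rangle=a_n$. Indeed, if the inequality were strict, convexity would show that $w$ solves (2.3) on $C_n$, and $n$ would not be marked. Consequently

$$\langle v-w,b(x_n)\rangle\le0\qquad(v\in C_{n+1}).\tag{2.5}$$

With $r=\|w-x_{n+1}\|$, inequality (2.4) on $C_{n+1}$ and (2.5) give

$$h(w)-s_{n+1}+r^2\le\theta\langle x_{n+1}-w,b(w)-b(x_n)\rangle\le\theta\Lambda r\big(r+\sqrt{\Delta_n}\big).$$

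Thus $h(w)-s_{n+1}\le\theta^2\Lambda^2\Delta_n$.

Now let $m>n$, with no $\theta$-marked index strictly between $n$ and $m$. Then $w_m(\theta)=w$, and (2.2) yields

$$s_m-s_{n+1}+\|w-x_m\|^2\le\theta^2\Lambda^2\Delta_n.\tag{2.6}$$

In particular $\|x_m-x_n\|\le2\sqrt{\Delta_n}$. By (2.5),

$$\langle x_m-w,b(x_m)\rangle\le\langle x_m-w,b(x_m)-b(x_n)\rangle\le2\theta\Lambda^2\Delta_n.$$

With $r'=\|w-x_{m+1}\|$, inequality (2.4) on $C_m$ gives

$$\langle w-x_{m+1},b(x_m)\rangle\le\frac{\Delta_m-r'^2}{\theta}+\Lambda r'\|w-x_m\|\le\frac{\Delta_m}{\theta}+\theta\Lambda^2\Delta_n.$$

Adding the last two estimates, we get

$$a_m\le\Delta_m/\theta+3\theta\Lambda^2\Delta_n.\tag{2.7}$$

Choose $\theta_0\le1/(2\Lambda)$ so that the index $1$ is $\theta$-marked for all $\theta\le\theta_0$, and put $\theta_j=2^{-j}\theta_0$. By (2.6), the sum of $\Delta_m$ over all $m$ that are not $\theta_j$-marked is at most $\theta_j^2\Lambda^2W$.

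Let $M_j$ consist of those $m\ge2$ for which $j$ is the least integer such that $m$ is $\theta_j$-marked. The sets $M_j$, $j\ge0$, partition $\{2,3,\dots\}$. For $m\in M_j$, apply (2.7) with $\theta=\theta_j$ and with $n$ the preceding $\theta_j$-marked index. Different $m\in M_j$ have different $n$. Hence $\sum_{M_0}a_m<\infty$ and, for $j\ge1$,

$$\sum_{m\in M_j}a_m\le\frac{\theta_{j-1}^2\Lambda^2W}{\theta_j}+3\theta_j\Lambda^2W=7\theta_j\Lambda^2W.$$

Summation over $j$ finishes the proof. ∎

## 3. The Main Results

**Theorem 3.1** Let $E_1$ be a 2-uniformly convex and 2-uniformly smooth Banach space, with $\kappa$ as in Lemma 2.2. Let $E_2$ be a smooth, strictly convex and reflexive Banach space. Let $B:E_1\to2^{E_1^*}$ be maximal monotone, $L:E_1\to E_2$ bounded and linear, and $T:E_2\to E_2$ nonexpansive. Assume that

$$Q=\{p\in B^{-1}(0):Lp\in F(T)\}\ne\emptyset.$$

Let $\lambda>0$, $\gamma>0$, $\gamma\kappa^2\|L\|^2<1$ and $\alpha_n\in(0,1]$. Starting from $x_1\in E_1$ and $C_1=E_1$, define

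$$\begin{cases}z_n=J_1^{-1}\big(J_1x_n+\gamma_nL^*J_2(P_{F(T)}-I)Lx_n\big),\\ y_n=J_1^{-1}\big[(1-\alpha_n)J_1u_n+\alpha_nJ_1J_\lambda^Bu_n\big],\\ C_{n+1}=\{v\in C_n:\phi(v,y_n)\le\phi(v,x_n),\ \phi(v,z_n)\le\phi(v,x_n)\},\\ x_{n+1}=\Pi_{C_{n+1}}x_1,\end{cases}\tag{3.1}$$

using one of the following rules throughout:

(R1) $u_n=z_n$, with $\gamma_n=\gamma$ if $\|(P_{F(T)}-I)Lx_n\|\ge\|x_n-J_\lambda^Bx_n\|$ and $\gamma_n=0$ otherwise;

(R2) $u_n=x_n$ and $\gamma_n=\gamma$;

(R3) $u_n=z_n$ and $\gamma_n=\gamma$.

Then $x_n\to\Pi_Qx_1$ strongly, provided that the series corresponding to the rule diverges:

$$\text{(R1)}\ \ \sum_n\alpha_n,\qquad\text{(R2)}\ \ \sum_n\frac{\alpha_n}{\log(n+1)},\qquad\text{(R3)}\ \ \sum_n\alpha_n^2.\tag{3.2}$$

**Proof** Write $P=P_{F(T)}$, $R=J_\lambda^B$, $b(x)=J_1x-J_1Rx$ and $\rho(x)=\|(P-I)Lx\|$. The function $\rho$ is the distance from $Lx$ to $F(T)$, so it is continuous. Moreover, $Q=\{x:b(x)=0,\ \rho(x)=0\}$. The argument has five steps.

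**Step 1** *The iteration is well defined and $Q\subseteq C_n$.*

By (2.1), each inequality in (3.1) is affine in $v$, so $C_n$ is closed and convex. Let $p\in Q$ and $\xi=J_2(P-I)Lx_n$. Lemma 2.1(2) gives $\langle Lp-Lx_n,\xi\rangle\ge\rho(x_n)^2$. Hence Lemma 2.2 yields

$$\phi(p,z_n)\le\phi(p,x_n)-2\gamma_n(1-\gamma_n\kappa^2\|L\|^2)\rho(x_n)^2.\tag{3.3}$$

By the convexity of the squared dual norm and Lemma 2.1(3),

$$\phi(p,y_n)\le(1-\alpha_n)\phi(p,u_n)+\alpha_n\phi(p,Ru_n)\le\phi(p,u_n)\le\phi(p,x_n).$$

Thus $Q\subseteq C_n$ for all $n$.

**Step 2** *The sequence converges to a point $x^*$, and it suffices to prove that $x^*\in Q$.*

The numbers $s_n=K\phi(x_n,x_1)$ are nondecreasing and at most $K\phi(\Pi_Qx_1,x_1)$. Lemmas 2.1 and 2.2 give

$$\|x_m-x_n\|^2\le s_m-s_n\qquad(n<m).\tag{3.4}$$

So $x_n\to x^*$ with $\phi(x^*,x_1)\le\phi(\Pi_Qx_1,x_1)$. If $x^*\in Q$, this forces $x^*=\Pi_Qx_1$.

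Since $x_{n+1}\in C_{n+1}$, both $\|x_{n+1}-y_n\|$ and $\|x_{n+1}-z_n\|$ are at most $K\|x_{n+1}-x_n\|$. Therefore

$$\sum_n\big(\|x_n-y_n\|^2+\|x_n-z_n\|^2\big)<\infty.\tag{3.5}$$

**Step 3** *If $\gamma_n=\gamma$ for infinitely many $n$, then $\rho(x^*)=0$.*

Both $x_n$ and $z_n$ tend to $x^*$. Pass to the limit in (3.3) along these indices.

**Step 4** *The mapping $b$ is Lipschitz and describes the first inequality in $C_{n+1}$.*

Since $\lambda^{-1}b(x)\in B(Rx)$, monotonicity gives

$$K^{-1}\|Rx-Ry\|^2\le\langle Rx-Ry,J_1Rx-J_1Ry\rangle\le\langle Rx-Ry,J_1x-J_1y\rangle.$$

Hence $R$ and $b$ are Lipschitz. If $u_n=x_n$, then $J_1x_n-J_1y_n=\alpha_nb(x_n)$. By (2.1), the inequality $\phi(v,y_n)\le\phi(v,x_n)$ is then equivalent to

$$\langle x_n-v,b(x_n)\rangle\ge a_n,\qquad\text{where }\ a_n=\frac{\phi(x_n,y_n)}{2\alpha_n}\ge\frac{\alpha_n\|b(x_n)\|^2}{2K^3}.\tag{3.6}$$

**Step 5** *The limit belongs to $Q$.*

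Consider (R1). If $\gamma_n=\gamma$ infinitely often, then $\|x^*-Rx^*\|\le\rho(x^*)=0$ by Step 3. Otherwise, for all large $n$, we have $u_n=z_n=x_n$ and $\rho(x_n)<\|x_n-Rx_n\|$. For these $n$ we have $a_n>0$, and $C_{n+1}$ is obtained from $C_n$ by (3.6) alone. Lemma 2.5, applied to this tail, gives $\sum\alpha_n\|b(x_n)\|^2<\infty$. Hence $b(x^*)=0$, and $\rho(x^*)\le\|x^*-Rx^*\|=0$.

Under (R2), Step 3 gives $\rho(x^*)=0$. By (3.4), (3.6) and Lemma 2.4,

$$\sum_n\frac{\alpha_n\|b(x_n)\|^2}{\log(n+1)}<\infty,$$

so $b(x^*)=0$.

Under (R3), again $\rho(x^*)=0$. The sequence $\alpha_n\|b(z_n)\|=\|J_1z_n-J_1y_n\|$ is square summable by (3.5), so $b(x^*)=0$. ∎

We now prove that the three conditions cannot be weakened.

**Theorem 3.2** Let $0<\gamma<2$, $\lambda>0$ and $\alpha_n\in(0,1]$. Fix one of the three rules, and for (R2) and (R3) assume that $\{\alpha_n\}$ is nonincreasing. Suppose that the corresponding series in (3.2) converges. Then there are separable Hilbert spaces $E_1,E_2$, a maximal monotone $B$, an operator $L$ of norm $1$ and a metric projection $T$ such that $Q\ne\emptyset$ and the sequence (3.1) with $x_1=0$ converges to a point outside $Q$.

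**Proof** Steps 1 and 2 of the previous proof use no series condition, so the sequence always converges. We must keep its limit outside $Q$. This takes seven steps.

**Step 1** *Rule (R1).*

Take $E_1=E_2=\mathbb R$, $L=T=I$ and $t^*=1+\sum\alpha_n$. Let $B$ be the subdifferential of $\lambda^{-1}(t^*-\cdot)_+$. Then $Q=[t^*,\infty)$, and $J_\lambda^Bx=x+1$ for $x\le t^*-1$. Thus $x_{n+1}=x_n+\alpha_n/2$, and the limit is smaller than $t^*$.

For the other two rules, put

$$\varepsilon_n=\Big(\frac{\alpha_n}{\log(n+1)}\Big)^{1/2},\ \ \omega=0\quad\text{for (R2)};\qquad\varepsilon_n=\alpha_n,\ \ \omega=1\quad\text{for (R3)}.$$

In both cases $\{\varepsilon_n\}$ is nonincreasing and square summable. Let $E_1=H$ have the orthonormal basis $e_0,e_1,\dots$, let $E_2=H\times\mathbb R$, and let $Lx=(x,0)$.

The symbol $M$ and the constants implicit in $\asymp$ depend only on $\gamma$. We fix a small $\eta\in(0,1/20]$, depending only on $\gamma$ and specified in Step 5. Then we choose $\delta$, $k_0$ and $\beta$, in this order.

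**Step 2** *A convex function of one variable.*

Let $q=1/32$ and $\chi(s)=\#\{n:\varepsilon_n>s\}$. Then $\sum_{j\ge0}q^{2j}\chi(q^j)\le2\sum\varepsilon_n^2$. The numbers

$$\ell_k=5\cdot2^{-k}+\sum_{j\ge0}2^{-|k-j|}q^{2j}\chi(q^j)\qquad(k\ge0)$$

are therefore summable, and $1/2\le\ell_{k+1}/\ell_k\le2$. Put $\zeta_k=\sum_{j<k}\ell_j$, $\zeta=\lim\zeta_k$ and $I_k=[\zeta_k,\zeta_{k+1})$.

Let $\sigma$ be continuous on $[0,\zeta)$ and affine on each $I_k$, with $\sigma(\zeta_k)=\delta(q^k/\ell_k)^{1/2}$. Then $1/8\le\sigma(\zeta_{k+1})/\sigma(\zeta_k)\le1/4$ and $\sigma\le\delta/2$. Define

$$D(t)=\int_t^\zeta\sigma,\qquad\psi=\gamma D\sigma,\qquad\Gamma(s',s)=D(s')-D(s)+\sigma(s)(s'-s).$$

The function $\psi$ is decreasing. On the interior of $I_k$,

$$D\asymp\ell_k\sigma,\qquad D''\asymp\sigma/\ell_k,\qquad\psi\asymp\delta^2q^k,\qquad|\psi'|\le M\delta^2.\tag{3.7}$$

Also $\sup D\le2\sigma(0)\ell_0$ and $\sup D''\le\sigma(0)/\ell_0$. Since $\Gamma(s',s)\ge(\sigma(s')-\sigma(s))^2/(2\sup D'')$, it follows that

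$$D(s')\big(\sigma(s')-\sigma(s)\big)^2\le\delta^2\Gamma(s',s).\tag{3.8}$$

By (3.7), we can fix $\delta\le1/2$ so small that $\psi$ is $\frac1{100}$-Lipschitz and

$$\psi\le\eta^2,\qquad\psi(\zeta_k)\le\ell_k/4,\qquad2\psi(\zeta_k)\le\eta q^k\quad(k\ge0).\tag{3.9}$$

In particular $\psi(t)\le(\zeta-t)/100$.

If $t\in I_k$ with $k\ge1$, then $D''\ge\sigma(t)/(M\ell_k)$ almost everywhere within distance $\psi(t)/2$ of $t$, and $\sigma\asymp\sigma(t)$ there. Since $\ell_k\to0$ and $\Gamma(\cdot,s)$ increases away from $s$, we can fix $k_0\ge1$ such that

$$\Gamma(s',s)\ge4\eta^{-1}\psi(t)^2\sigma(s)\quad\text{if }t\ge\zeta_{k_0},\ \ |s-t|\le\psi(t)/8,\ \ |s'-s|\ge\psi(t)/4.\tag{3.10}$$

Finally, fix $\beta>0$ such that $100\beta\varepsilon_1\le\psi(\zeta_{k_0+1})$ and $100\beta q^{k-1}\le\psi$ on $I_k$ for every $k$.

**Step 3** *A model sequence of projections.*

We shall define points $x_n=t_ne_0+w_n$, vectors $f_n$ and numbers $\theta_n\ge0$, with $w_n,f_n\perp e_0$ and $x_1=0$. Write

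$$\tau_n=t_n-\theta_n,\qquad c_n=\psi(\tau_n),\qquad\beta_n=\omega\beta\varepsilon_n,$$

$$\nu_n=e_0+f_n,\qquad\nu_n'=\nu_n+(\beta_n/c_n)e_0,\qquad g_n=c_n\|\nu'_n\|^2/2.$$

The *cuts* of step $n$ are

$$\langle\nu_n,v-x_n\rangle\ge c_n\|\nu_n\|^2/2,\qquad\langle\nu_n',v-x_n\rangle\ge g_n.\tag{3.11}$$

They say that $v$ is at least as close to $x_n+c_n\nu_n$, and to $x_n+c_n\nu_n'$, as to $x_n$. Both hold if $\langle v,e_0\rangle\ge t_n$ and $\langle\nu_n,v-x_n\rangle\ge g_n$. Let $C_n^0$ be the intersection of the cuts of all steps before $n$. We shall arrange that

$$x_n=P_{C_n^0}0.\tag{3.12}$$

For this it suffices that $x_n$ lies in $C_n^0$ and is a nonnegative combination of the normals of cuts that are active at $x_n$.

Call step $n$ *plain* if $\theta_n=0$, $f_n=0$ and $t_{n+1}=t_n+(c_n+\beta_n)/2$. Its cuts reduce to $\langle v,e_0\rangle\ge t_{n+1}$. As long as $t_n<\zeta_{k_0}$, we take plain steps and put $w_{n+1}=0$. These steps satisfy (3.12).

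The remaining steps are grouped in blocks. A block begins at an index $r$ that follows a plain step, with $x_r=te_0$ and $t\ge\zeta_{k_0}\ge5$. Put $c=\psi(t)$ and $N=\lfloor\eta^2/c\rfloor+1\ge2$. We assume that

$$100\beta\varepsilon_r\le\psi(t_r),\tag{3.13}$$

which is verified inductively in Step 4. The block consists of the steps $r,\dots,r+N+1$. Define

$$\theta_r=c^2/\eta,\qquad f_r=\sqrt c\,e_r,\qquad h_r=g_r/\sqrt c,$$

$$\theta_n=c/8,\qquad f_n=\eta e_n-\frac{c}{4h_{n-1}}e_{n-1},\qquad h_n=g_n/\eta\qquad(r<n<r+N),$$

$$x_n=te_0+\sum_{r\le k<n}h_ke_k\qquad(r\le n\le r+N).$$

Steps $r+N$ and $r+N+1$ are plain. We put $w_{r+N+1}=h'e_r$, where $h'\ge0$ is the least number for which $x_{r+N+1}$ satisfies both cuts of step $r$. We put $w_{r+N+2}=0$, and the next block begins at $r+N+2$.

Note that $\theta_n\le c/8$. The Lipschitz bound for $\psi$, (3.13) and induction on $n$ give $0.99c\le c_n\le1.01c$ throughout the block, and

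$$0.49c\le g_n\le0.53c,\qquad h_n\ge0.49c/\eta\ge c,\qquad\|f_n\|^2\le2\eta^2\qquad(r\le n<r+N).$$

Each of the two plain steps increases $t_n$ by an amount in $[0.49c,0.53c]$. Consequently

$$h'\le0.04\sqrt c\le h_r/12,\qquad\sum_{r\le k<r+N}h_k^2\le0.53^2\Big(c+\frac{(N-1)c^2}{\eta^2}\Big)\le c.$$

We also have

$$\langle f_n,w_m-w_n\rangle\ge c/5\qquad(r<n<r+N,\ \ m\ne n).\tag{3.14}$$

For $n<m\le r+N$, the left side equals $g_n$. For every other $m\neq n$, inside or outside the block, $w_m$ has $n$-th coordinate $0$ and $(n-1)$-th coordinate at most $h_{n-1}/12$. The left side is then at least $11c/48$.

We check (3.12). The normals of all cuts before step $r$ have positive $e_0$-coordinate and are orthogonal to $e_k$ for $k\ge r$. Since $x_r\in C_r^0$, all of $x_{r+1},\dots,x_{r+N+2}$ lie in $C_r^0$.

Let $r\le n<r+N$. For $r\le k\le n$ we have

$$\langle\nu_k,x_{n+1}-x_k\rangle=\langle\nu_k',x_{n+1}-x_k\rangle=g_k.$$

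Thus $x_{n+1}\in C^0_{n+1}$, and the cuts with normals $\nu_k'$ are active. So is the cut $\langle v,e_0\rangle\ge t$ of step $r-1$. Define $\mu_{n+1}=0$ and $g_k\mu_k=h_k^2+c\mu_{k+1}/4$ for $k=n,\dots,r$. Comparison of coordinates gives $w_{n+1}=\sum_{k=r}^n\mu_kf_k$. Summing the recursion gives $\sum\mu_k\le1/0.24$. Hence

$$x_{n+1}=\sum_{k=r}^n\mu_k\nu_k'+\mu_0e_0\qquad\text{with }\ \mu_0\ge t-5\ge0,$$

which proves (3.12) for $x_{n+1}$.

The points $x_{r+N+1}$ and $x_{r+N+2}$ satisfy the cuts of the steps $r<n<r+N$, because of (3.14) and $0.49c+c/5\ge g_n$. They satisfy the cuts of step $r$ by the choice of $h'$ and by $0.98c\ge g_r$, respectively. At each of them the preceding plain cut, with normal $e_0$, is active. If $h'>0$, a cut of step $r$ is also active at $x_{r+N+1}$. That point is then $h'/\sqrt c\le0.04$ times the normal of this cut plus a positive multiple of $e_0$. This proves (3.12) for the whole block.

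**Step 4** *Inequality (3.13) holds at every initial plain step and at the start of every block.*

For $t_r<\zeta_{k_0+1}$, this follows from the choice of $\beta$. As long as (3.13) holds, an initial plain step or a block that starts at level $t$ raises the level by at most $2\psi(t)$. In particular $t_n<\zeta$.

Suppose that a block starts with $t_r\in I_k$, $k\ge k_0+1$, and put $\bar c=\psi(\zeta_{k-1})$. The function $t+2\psi(t)$ is increasing, so the first block starting at or above $\zeta_{k-1}$ starts at most $2\bar c$ above it. By (3.9), at least $\ell_{k-1}/(4\bar c)$ blocks start in $I_{k-1}$. Each of them has more than $\eta^2/\bar c$ steps. Using (3.9) again,

$$r>\frac{\eta^2\ell_{k-1}}{4\bar c^{\,2}}\ge\frac{\ell_{k-1}}{q^{2(k-1)}}\ge\chi(q^{k-1}).$$

Thus $\varepsilon_r\le q^{k-1}$, and (3.13) follows from the choice of $\beta$. The model sequence is therefore defined for all $n$.

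**Step 5** *Construction of $T$.*

Put $d_n=D(\tau_n)$ and $\sigma_n=\sigma(\tau_n)$. We claim that, for $m\ne n$,

$$d_m-d_n+\sigma_n\langle\nu_n,x_m-x_n\rangle\ge d_m\|\sigma_m\nu_m-\sigma_n\nu_n\|^2.\tag{3.15}$$

With $\Gamma=\Gamma(\tau_m,\tau_n)$, the left side equals

$$\Gamma+\sigma_n\big(\theta_m-\theta_n+\langle f_n,w_m-w_n\rangle\big).$$

We first show that

$$\frac{\Gamma}{2\sigma_n}+\langle f_n,w_m-w_n\rangle\ge\frac32\theta_n.\tag{3.16}$$

This is trivial for plain steps, and it follows from (3.14) when $r<n<r+N$. Let $n=r$ be the first index of a block, so that $w_r=0$. If $r<m\le r+N$, then $\langle f_r,w_m\rangle=g_r\ge2\theta_r$. For any other $m$, we have $\langle f_r,w_m\rangle\ge0$ and $|\tau_m-\tau_r|\ge c/4$. Indeed, $\tau_m\le t-c/2$ for $m<r$, and $\tau_m\ge t+0.49c-c/8$ for $m>r+N$. Now (3.10) gives (3.16).

By (3.16), the left side of (3.15) is at least

$$\tfrac12\Gamma+\tfrac12\sigma_n(\theta_m+\theta_n).\tag{3.17}$$

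By (3.8), the right side is at most $\delta^2\Gamma+U$, where

$$U=2d_m\big(\sigma_m^2\|f_m\|^2+\sigma_n^2\|f_n\|^2\big).$$

If $\sigma_m/\sigma_n\notin[1/2,2]$, then $\max(\sigma_m,\sigma_n)\le2|\sigma_m-\sigma_n|$, and so

$$U\le32\eta^2d_m(\sigma_m-\sigma_n)^2\le\delta^2\Gamma.$$

Otherwise $\tau_m$ and $\tau_n$ lie in the same or in adjacent intervals $I_k$, and $d_m\asymp d_n$. The definitions give $c_j\|f_j\|^2\le2\eta\theta_j$ for every $j$. Hence

$$U\le M\sigma_n\big(c_m\|f_m\|^2+c_n\|f_n\|^2\big)\le2M\eta\,\sigma_n(\theta_m+\theta_n).$$

We require $\eta\le1/(4M)$ for this $M$. In both cases $\delta^2\Gamma+U$ is at most (3.17), which proves (3.15).

Since $\|\sigma_n\nu_n\|\le1/2$, the unit vectors

$$\xi_n=\Big(\sigma_n\nu_n,\ \sqrt{1-\|\sigma_n\nu_n\|^2}\Big)\in E_2$$

satisfy $1-\langle\xi_n,\xi_m\rangle=\frac12\|\xi_n-\xi_m\|^2\le\|\sigma_n\nu_n-\sigma_m\nu_m\|^2$. Define

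$$F=\{y\in E_2:\langle\xi_n,y-Lx_n\rangle\ge d_n\ \text{ for all }n\},\qquad T=P_F.$$

The point $Lx_m+d_m\xi_m$ is the projection of $Lx_m$ onto the $m$-th of these half-spaces. By (3.15), it lies in all the others. It is therefore $P_FLx_m$, and

$$x_m+\gamma L^*(P_F-I)Lx_m=x_m+c_m\nu_m.\tag{3.18}$$

Since $d_n/\sigma_n\le\zeta$, $t_n<\zeta$, $\|f_n\|\le1$ and $\|w_n\|\le1$, we also have

$$L(se_0+w)\in F\qquad\text{whenever }w\perp e_0\text{ and }s\ge2\zeta+1+\|w\|.\tag{3.19}$$

**Step 6** *Rule (R3).*

Put $t^*=2\zeta+1+\beta$, and let $B$ be the subdifferential of $v\mapsto\beta\lambda^{-1}(t^*-\langle v,e_0\rangle)_+$. Then $B^{-1}(0)=\{v:\langle v,e_0\rangle\ge t^*\}$, and $t^*e_0\in Q$ by (3.19). Moreover, $J_\lambda^Bv=v+\beta e_0$ whenever $\langle v,e_0\rangle\le2\zeta+1$.

By (3.18), at the model point $x_n$ the iteration produces

$$z_n=x_n+c_n\nu_n,\qquad y_n=z_n+\alpha_n\beta e_0=x_n+c_n\nu_n'.$$

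So its cuts are (3.11), and by (3.12) it generates the model sequence. Since $t_n<\zeta<t^*$, the limit is not in $Q$.

**Step 7** *Rule (R2).*

Here $\omega=0$, so the two cuts in (3.11) coincide. We choose $B$ so that the cut coming from $y_n$ contains every later model point.

Let $S$ be the operator of Lemma 2.3(2) on the closed span of $e_1,e_2,\dots$, extended by $Se_0=0$. Thus $\langle Se_i,e_k\rangle=1/(\pi(k-i))$ for distinct $i,k\ge1$. Define $\bar w$ by putting, in every block,

$$\langle\bar w,e_{r+j-1}\rangle=c\sum_{l=j}^N\frac1l\qquad(1\le j\le N),$$

with all other coordinates equal to zero. The part of $\bar w$ in one block has squared norm

$$c^2\sum_{l,l'\le N}\frac1{\max(l,l')}\le2Nc^2\le c.$$

Each block raises the level by at least $0.98c$, so the values $c$ are summable over the blocks and $\bar w\in H$. Put

$$t^*=2\zeta+15+\|\bar w\|,\qquad G(x)=x-Sx-t^*e_0-\bar w.$$

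Let $m>n$. Let $c$ be the value attached to the block containing $n$, or $c=\psi(t_n)$ if $n$ is an initial plain step. We claim that

$$\langle G(x_n),x_n-x_m\rangle\ge\pi^{-1}c^2\log(1+\eta^2/c).\tag{3.20}$$

Suppose first that $r\le n<m\le r+N$, and write $n=r+j-1$. Then $x_m-x_n=\sum_{n\le k<m}h_ke_k$, and

$$-\langle G(x_n),e_k\rangle=\langle\bar w,e_k\rangle+\sum_{r\le i<n}\frac{h_i}{\pi(k-i)}\ge0\qquad(n\le k<m).$$

Keeping only $k=n$ and using $h_i\ge c$, we obtain the lower bound

$$c^2\Big(\sum_{l=j}^N\frac1l+\frac1\pi\sum_{l=1}^{j-1}\frac1l\Big)\ge\frac{c^2}{\pi}\log(N+1).$$

This gives (3.20).

In all other cases $t_m-t_n\ge0.49c$. Later blocks have smaller values of $c$, so $\|w_n\|^2$, $\|w_m\|^2$, $|\langle\bar w,w_n\rangle|$ and $|\langle\bar w,w_m\rangle|$ are all at most $c$. The left side of (3.20) is then at least $0.49c(t^*-\zeta)-6c\ge c$, and (3.20) follows again.

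The right side of (3.20) increases with $c$, and $c\ge\beta\varepsilon_n$ by (3.13). Monotonicity of $\{\varepsilon_n\}$ gives $\varepsilon_n^2\le n^{-1}\sum_k\varepsilon_k^2$. Hence there is $m_0>0$ such that

$$\langle G(x_n),x_n-x_m\rangle\ge m_0\varepsilon_n^2\log(n+1)=m_0\alpha_n\qquad(m>n).\tag{3.21}$$

Choose $\mu\in(0,1/2]$ with $\mu\sup_n\|G(x_n)\|^2\le2m_0$. Since

$$\|\mu(I-S)x\|^2\le2\mu^2\|x\|^2\le\langle\mu(I-S)x,x\rangle,$$

the mappings $\mu G$ and $I-\mu G$ are firmly nonexpansive. By Lemma 2.3(1), $I-\mu G=J_\lambda^B$ for a maximal monotone $B$. Its only zero is

$$p=t^*e_0+(I-S)^{-1}\bar w.$$

The last term is orthogonal to $e_0$ and has norm at most $\|\bar w\|$. Thus $Q=\{p\}$ by (3.19).

At the model point $x_n$, rule (R2) gives $y_n=x_n-\alpha_n\mu G(x_n)$. The corresponding cut is

$$\langle G(x_n),x_n-v\rangle\ge\alpha_n\mu\|G(x_n)\|^2/2.$$

By (3.21), it contains $x_m$ for every $m>n$. Inductively, $x_{n+1}\in C_{n+1}\subseteq C^0_{n+1}$, so (3.12) shows that the iteration generates the model sequence. Since $t_n<\zeta<t^*$, the limit is not $p$. ∎

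Combining the two theorems gives the following characterization.

**Corollary 3.3** Let $\alpha_n\in(0,1]$, and for (R2) and (R3) let $\{\alpha_n\}$ be nonincreasing. For each rule the following are equivalent:

(1) $x_n\to\Pi_Qx_1$ for all data satisfying the hypotheses of Theorem 3.1 on the spaces, the operators, $\lambda$ and $\gamma$;

(2) the limit of $\{x_n\}$ belongs to $Q$ for all such data in Hilbert spaces;

(3) the corresponding series in (3.2) diverges.

**Remark 3.4** Rule (R3) is iteration (1.2), so Theorem 3.1 contains Theorem 3.1 of [5]. The three thresholds are distinct. The choice $\alpha_n=1/n$ always works for (R1) and (R2), but can fail for (R3). The choice $\alpha_n=1/((n+1)\log(n+2))$ always works for (R1), but can fail for (R2). For these two sequences $\sum\alpha_n^s$ diverges for exactly the same exponents $s>0$. Hence no condition of the form $\sum\alpha_n^s=\infty$ describes (R2).

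**Remark 3.5** The examples for (R2) and (R3) are infinite-dimensional and use monotonicity of $\{\alpha_n\}$. For these two rules we make no claim of necessity in finite dimensions or for nonmonotone sequences.

## 4. Applications to split null point and fixed point problems

Let $H_1,H_2$ be Hilbert spaces, let $B_i:H_i\to2^{H_i}$ be maximal monotone, and let $L:H_1\to H_2$ be bounded and linear. The split null point problem of Byrne, Censor, Gibali and Reich [21] asks for a point of

$$Q=\{x\in H_1:0\in B_1x,\ 0\in B_2(Lx)\}.$$

The algorithm for this problem in [5, Theorem 4.1] projects onto $B_2^{-1}(0)$. In the next result only the resolvent of $B_2$ is needed.

**Theorem 4.1** Suppose that $Q\ne\emptyset$, $\lambda>0$, $\gamma>0$, $\gamma\|L\|^2<2$ and $\alpha_n\in(0,1]$. Let $\{x_n\}$ be generated by (3.1) with $B=B_1$, and with $J_\lambda^{B_2}$ in place of $P_{F(T)}$ in both (3.1) and (R1). If the series in (3.2) corresponding to the chosen rule diverges, then $x_n\to P_Qx_1$ strongly.

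**Proof** The proof of Theorem 3.1 uses only two properties of $P$. The first is the inequality of Lemma 2.1(2), for $v$ in the target set. The second is that $\rho(x)=\|(P-I)Lx\|$ is continuous and vanishes exactly when $Lx$ lies in that set. The firmly nonexpansive mapping $P=J_\lambda^{B_2}$ has both properties for the target set $B_2^{-1}(0)$. ∎

Finally, we obtain the exact relaxation condition for the method of [6] with one mapping.

**Theorem 4.2** Let $C$ be a nonempty closed convex subset of a Hilbert space $H$, let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, and let $\alpha_n\in(0,1]$. For $x_0\in H$, put $C_1=C$ and

$$\begin{cases}x_n=P_{C_n}x_0,\\ y_n=(1-\alpha_n)x_n+\alpha_nTx_n,\\ C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|x_n-v\|\}.\end{cases}$$

If $\sum\alpha_n=\infty$, then $x_n\to P_{F(T)}x_0$ strongly. If $\sum\alpha_n<\infty$, this conclusion fails for some $T$ and $x_0$ with $C=H=\mathbb R$.

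**Proof** We have $F(T)\subseteq C_n$. As in Step 2 of Theorem 3.1, $x_n\to x^*$, and it suffices to show that $x^*\in F(T)$. If some $x_n$ is a fixed point, the sequence is constant from that index on. Otherwise, apply Lemma 2.5 with $b=I-T$ and $a_n=\alpha_n\|x_n-Tx_n\|^2/2$. It gives $\sum\alpha_n\|x_n-Tx_n\|^2<\infty$, and hence $x^*=Tx^*$.

For the last assertion, take $x_0=0$ and let $T$ be the resolvent from Step 1 of Theorem 3.2. ∎
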